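# The exact accuracy-discrimination trade-off for lattices of protected groups

Claude

*Autonomous unpublished manuscript*

**Abstract** Kamiran and Calders determined how much accuracy a perfect two-class classifier must give up to reduce its discrimination with respect to one binary sensitive attribute. They left multiple and numerical sensitive attributes open. We solve the problem for every family of protected groups that is closed under union and intersection, with nonnegative tolerances for discrimination in both directions. Classifiers may be randomized and may use the sensitive attributes. When the class distribution is kept, the least loss is the largest sum of single-group terms along a nested sequence of groups, taken in alternating directions. The same sequences give the loss when the class distribution is free. For $k$ binary attributes, at most $2k+2$ groups account for the whole loss at a given positive rate. The formula fails, on some dataset, for every family that lacks the closure property. We also treat noisy labels and deterministic classifiers.

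**Keywords** Classification · Demographic parity · Overlapping groups · Min-max theorem

## 1 Introduction

A classifier that must discriminate less than its data has to make errors. Kamiran and Calders [9, Theorem 1] counted these errors for a dataset of $d$ objects, split into a deprived community of size $d_b$ and a favored one of size $d_w$. Lowering the difference between the two positive rates from $\Delta$ to $\delta\ge 0$ costs

$$
\frac{\min(d_b,d_w)}{d}(\Delta-\delta)\qquad\text{or}\qquad 2\frac{d_b}{d}\frac{d_w}{d}(\Delta-\delta) \tag{1}
$$

in accuracy. The second expression applies when the overall positive rate must be kept.

Later work extended the analysis to any number of disjoint groups, where the loss is the value of a barycenter problem [16, 21]. For overlapping groups, the optimum has been described through games and weighted classifiers [10, 17]. These descriptions do not give the loss explicitly in terms of the sizes and discriminations of the groups, as (1) does.

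We obtain such a formula for every *lattice* of groups, that is, every family closed under union and intersection. We consider two classes and nonnegative tolerances. Classifiers may use the sensitive attributes and, unless stated otherwise, may be randomized.

1. **Exact trade-off.** For perfectly known labels, the two expressions in (1) become the midpoint value and the maximum of one concave curve, built from nested sequences of groups (Theorem 1).
2. **Few groups matter.** With $k$ binary attributes there can be doubly exponentially many monotone groups. At a given positive rate, at most $2k+2$ of them force the entire loss (Theorem 2).
3. **Lattices are necessary.** For any other family, the formula fails for some dataset and tolerances (Theorem 3).
4. **Noisy labels.** If the class probabilities are multiples of $1/q$, an exact formula holds with $q$ nested sequences (Theorem 4).
5. **Deterministic classifiers.** For one numerical attribute, an integer version is exact whenever the constraints can be met. For general lattices, deciding whether they can be met is NP-complete (Theorem 5).

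Sections 2 and 3 motivate and state the problem, and Sect. 4 contains the analysis. Section 5 constructs optimal classifiers. Related work is discussed in Sect. 6.

## 2 Motivation

Both scenarios below develop questions raised in the conclusion of [9].

**Scenario 1: a numerical attribute.** *A university wants admission to depend little on parental income.* Splitting the applicants at a single income is arbitrary, so it is natural to compare those above and below every income threshold. The comparison should be two-sided, because the data may favor the middle incomes over both extremes.

**Scenario 2: several attributes.** *An employer monitors gender, ethnicity and age.* Separate checks can miss a group such as "native men, together with everyone over fifty". We therefore protect every group obtained from the basic ones by "and" and "or". These groups overlap, and a relabeling that helps one of them may harm another.

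## 3 Problem statement: discrimination over a lattice of groups

### 3.1 A measure for discrimination

Let $D$ be a finite set of $d$ objects with a probability distribution $P$ that is positive on every object. Expectation under $P$ is written $E$. The labels are $y:D\to\{0,1\}$, and $p=Ey$.

A *classifier* is a function $f:D\to[0,1]$ giving the probability of a positive prediction. It is *pure* if its values are 0 or 1. Its *rate* is $Ef$, and its error is $err(f)=E|f-y|$. The perfect classifier is $y$, so the error equals the loss in accuracy.

**Definition 1** A *lattice of groups* is a family $\mathcal L$ of subsets of $D$ that contains $\emptyset$ and $D$ and is closed under union and intersection. The groups $\emptyset$ and $D$ are *trivial*.

Write $x\preceq x'$ if every group containing $x$ contains $x'$. The groups are then exactly the upward closed sets of this preorder. Conversely, every preorder defines a lattice. For binary or numerical attributes $S_1,\dots,S_k$ we put $x\preceq x'$ if $S_j(x)\le S_j(x')$ for all $j$. This gives the *monotone groups* used in both scenarios. A categorical attribute is handled by making its values incomparable.

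For any $G\subseteq D$, the *excess* of $f$ on $G$ is
$$ex_G(f)=E[(f-Ef)1_G].$$

**Definition 2** Fix a continuous concave function $\omega:[0,1]\to[0,\infty)$ that is positive on $(0,1)$. For a nontrivial group $G$ put
$$\sigma(G)=\omega(P(G)),\qquad disc_G(f)=ex_G(f)/\sigma(G).$$
For trivial groups both quantities are 0. Finally, let $disc(f)=\max_{G\in\mathcal L}|disc_G(f)|$.

### 3.2 Motivation for the discrimination measure

Definition 2 covers several standard measures.

| $\omega(a)$ | $disc_G$ |
|---|---|
| $a(1-a)$ | rate in $G$ minus rate outside $G$ [9] |
| $a$ | rate in $G$ minus overall rate [1] |
| $1$ | size-weighted subgroup disparity [10] |
| $\sqrt{a(1-a)}$ | two-proportion $Z$ statistic, up to a factor depending on $d$ and the overall rate |

The scale $\sigma$ is *submodular*:
$$\sigma(G\cup G')+\sigma(G\cap G')\le\sigma(G)+\sigma(G').$$
For nested groups this is an equality. Otherwise both groups are nontrivial, and the inequality follows from the concavity and nonnegativity of $\omega$.

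### 3.3 Definition of the problem

**Definition 3** Given tolerances $\delta,\delta'\ge0$, a classifier $f$ is *admissible* if
$$-\delta'\le disc_G(f)\le\delta\qquad\text{for all }G\in\mathcal L .$$

Constant classifiers are admissible, so every rate can be attained. We seek the least error of an admissible classifier. Let $\mathcal C$ be the set of all classifiers and $\mathcal C^*$ the set of those with rate $p$.

Adapting [9], we call a classifier *DA-optimal* in a set if no other member is at least as good in both $err$ and $disc$ and better in one. Since classifiers are arbitrary functions on $D$, our losses are also lower bounds for classifiers that cannot see the sensitive attributes.

## 4 Theoretical analysis of the accuracy-discrimination trade-off

**Definition 4** A *chain* is a sequence $\chi=(G_1,\dots,G_r)$ of groups with $G_1\supseteq\dots\supseteq G_r$ and $r\ge0$. Its *band* $Z(\chi)$ consists of the objects lying in an odd number of the $G_i$. Its *size* is $a(\chi)=P(Z(\chi))$, and its *cost* is
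$$
c(\chi)=\sum_{i\text{ odd}}2\sigma(G_i)\big(disc_{G_i}(y)-\delta\big)+\sum_{i\text{ even}}2\sigma(G_i)\big(-disc_{G_i}(y)-\delta'\big).
$$

For $\omega(a)=a(1-a)$, every summand has the form of the second expression in (1). Because $1_{Z(\chi)}=\sum_i(-1)^{i-1}1_{G_i}$, we also have
$$
c(\chi)=2\,ex_{Z(\chi)}(y)-2\,pen(\chi),\qquad pen(\chi)=\delta\sum_{i\text{ odd}}\sigma(G_i)+\delta'\sum_{i\text{ even}}\sigma(G_i). \tag{2}
$$

Deleting empty groups, or a pair of equal consecutive groups, preserves the band and does not increase the penalty $pen$. Hence all maxima over chains below are attained.

### 4.1 Perfect classifiers

Let $H$ be the least concave function on $[0,1]$ with $H(a(\chi))\ge c(\chi)$ for all chains. When $\delta'=\delta$ we denote it by $H_\delta$.

**Theorem 1** *Let $\mathcal L$ be a lattice of groups and let $\delta,\delta'\ge0$.*

*(a) The least error of an admissible classifier with rate $t\in[0,1]$ is*
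$$\max_\chi\ \big\{c(\chi)+(t-p)(1-2a(\chi))\big\}. \tag{3}$$

*(b) The least error of an admissible classifier is $H(1/2)$ in $\mathcal C$, and $\max H=\max_\chi c(\chi)$ in $\mathcal C^*$.*

*(c) A classifier $f$ is DA-optimal in $\mathcal C$ iff $err(f)=H_{disc(f)}(1/2)$. A classifier $f\in\mathcal C^*$ is DA-optimal in $\mathcal C^*$ iff $err(f)=\max H_{disc(f)}$.*

The proof takes a dual solution of the underlying linear program, truncates it, and rounds it to a chain. We need three lemmas.

Call $g:D\to\mathbb R$ *monotone* if it is nondecreasing for $\preceq$, or equivalently if all sets $\{g\ge z\}$ are groups. Pointwise maximum and minimum are written $\vee$ and $\wedge$. For a function $u$ on $\mathcal L$ that vanishes on the trivial groups, and a monotone $g$, put
$$\hat u(g)=\int_{-\infty}^{\infty}u(\{g\ge z\})\,dz .$$
Adding a constant to $g$ does not change $\hat u(g)$. This is the Lovász extension, and the first lemma is classical [12].

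**Lemma 1** *If $u$ is submodular and $g,h$ are monotone, then*
$$\hat u(g)=\min\Big\{\sum_G\alpha_Gu(G):\ g=\gamma+\sum_G\alpha_G1_G,\ \gamma\in\mathbb R,\ \alpha_G\ge0\Big\},$$
*where $G$ ranges over $\mathcal L$. In particular $\hat u$ is convex. Moreover,*
$$\hat u(g\vee h)+\hat u(g\wedge h)\le\hat u(g)+\hat u(h).$$

*Proof* The level sets of $g$ give a representation with nested support, and every such representation has value $\hat u(g)$.

Now take any representation, and consider the compact set of representations with the same $\gamma$ and the same $\sum\alpha_G$. Among those of least value, choose one maximizing $\sum\alpha_G|G|^2$. If two groups in its support were not nested, we could move equal weight from them to their union and intersection. This would preserve $g$, not increase the value, and increase $\sum\alpha_G|G|^2$. So the support is nested, which proves the formula.

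The last inequality follows by integrating submodularity over the level sets. □

The next lemma is the step that allows bounds in both directions. Call two functions $u,\ell:\mathcal L\to[0,\infty)$ that vanish on the trivial groups *compatible* if

- $u=\delta\sigma$ and $\ell=\delta'\sigma$, or
- $\mathcal L$ is totally ordered by inclusion.

In both cases $u$ and $\ell$ are submodular. The second case is needed only for pure classifiers.

**Lemma 2** *Let $u,\ell$ be compatible and let $g,h$ be monotone. There are monotone $g',h'$ with*
$$g'-h'=\min\big(1,\max(0,g-h)\big),\qquad \hat u(g')+\hat\ell(h')\le\hat u(g)+\hat\ell(h).$$

*Proof* Suppose first that $u=\delta\sigma$ and $\ell=\delta'\sigma$. The positive part of $g-h$ has two representations:
$$\max(0,g-h)=(g\vee h)-h=g-(g\wedge h).$$
We average them. Choose $\lambda\in[0,1]$ with $\lambda\delta=(1-\lambda)\delta'$, call this common value $\kappa$, and put
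$$g'=\lambda(g\vee h)+(1-\lambda)g,\qquad h'=\lambda h+(1-\lambda)(g\wedge h).$$
These functions are monotone, and $g'-h'=\max(0,g-h)$. By Lemma 1,
$$
\begin{aligned}
\delta\hat\sigma(g')+\delta'\hat\sigma(h')
&\le\kappa\big(\hat\sigma(g\vee h)+\hat\sigma(g\wedge h)\big)+(1-\lambda)\delta\hat\sigma(g)+\lambda\delta'\hat\sigma(h)\\
&\le\big(\kappa+(1-\lambda)\delta\big)\hat\sigma(g)+(\kappa+\lambda\delta')\hat\sigma(h)\\
&=\delta\hat\sigma(g)+\delta'\hat\sigma(h).
\end{aligned}
$$
Exchanging $\vee$ and $\wedge$ gives the same conclusion for $\min(0,g-h)$. Apply this second version to the pair $(g',h'+1)$, and add 1 to the first function of the resulting pair. This performs the truncation at 1.

Suppose next that $\mathcal L$ is totally ordered, with nontrivial groups $G_1\supset\dots\supset G_n$. Up to additive constants, $g=\sum\alpha_j1_{G_j}$ and $h=\sum\beta_j1_{G_j}$ with $\alpha_j,\beta_j\ge0$. Truncation is nondecreasing and 1-Lipschitz. So the truncated difference is $\gamma+\sum\tau_j1_{G_j}$, with each $\tau_j$ between 0 and $\alpha_j-\beta_j$. The positive and negative parts satisfy $\tau_j^+\le\alpha_j$ and $\tau_j^-\le\beta_j$. Take $g'=\gamma+\sum\tau_j^+1_{G_j}$ and $h'=\sum\tau_j^-1_{G_j}$. □

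We state the last lemma in a form that also covers noisy labels. Theorem 1 uses only $q=1$. Extending (2), write
$$pen(\chi)=\sum_{i\text{ odd}}u(G_i)+\sum_{i\text{ even}}\ell(G_i).$$

**Lemma 3** *Let $u,\ell$ be compatible, let $f_0$ be a classifier, and let $\eta:D\to\{0,1/q,\dots,1\}$ for a positive integer $q$. Let $K$ be the set of classifiers with*
$$-\ell(G)\le E[(f-f_0)1_G]\le u(G)\qquad\text{for all }G\in\mathcal L .$$
*In particular, $Ef=Ef_0$ on $K$. Then*
$$
\min_{f\in K}E[\eta(1-f)]=\max_{\chi_1,\dots,\chi_q}\Big\{E[\min(\eta,\varphi)-f_0\varphi]-\frac1q\sum_{j}pen(\chi_j)\Big\}, \tag{4}
$$
*where $\varphi=\frac1q\sum_j1_{Z(\chi_j)}$.*

*Proof* For $f\in K$ and any chain, summing the constraints with alternating signs gives $E[(f-f_0)1_{Z(\chi)}]\le pen(\chi)$. Also, pointwise,
$$\eta(1-f)\ge\min(\eta,\varphi)(1-f)\ge\min(\eta,\varphi)-f\varphi .$$
Together these prove "$\ge$" in (4). For the converse, let $\mu$ denote the minimum.

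*Duality.* The linear program is feasible, since $f_0\in K$. Strong duality gives multipliers $\alpha_G,\beta_G\ge0$ such that, with $g=\sum\alpha_G1_G$ and $h=\sum\beta_G1_G$,
$$\mu=\min_{f:D\to[0,1]}E\big[\eta(1-f)+(f-f_0)(g-h)\big]-\sum_G\alpha_Gu(G)-\sum_G\beta_G\ell(G).$$
The minimum can be taken separately for each object. At $x$ it equals $\psi_x(g(x)-h(x))$, where
$$\psi_x(z)=\min(\eta(x),z)-f_0(x)z .$$
By Lemma 1,
$$\mu\le E[\psi(g-h)]-\hat u(g)-\hat\ell(h). \tag{5}$$

*Truncation.* Each $\psi_x$ is nondecreasing for $z\le0$ and nonincreasing for $z\ge1$. By Lemma 2 we may therefore assume that (5) holds for monotone $g,h$ with $0\le g-h\le1$. After adding a common constant, we may also assume $h\ge0$.

*Rounding.* For $\theta\in[0,1)$ put $g_\theta=\lfloor g+\theta\rfloor$ and $h_\theta=\lfloor h+\theta\rfloor$. Since $h_\theta\le g_\theta\le h_\theta+1$, the nonempty sets among
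$$\{g_\theta\ge1\}\supseteq\{h_\theta\ge1\}\supseteq\{g_\theta\ge2\}\supseteq\{h_\theta\ge2\}\supseteq\cdots$$
form a chain $\chi^\theta$. Its band has indicator $g_\theta-h_\theta$, and
$$
\int_0^1pen(\chi^\theta)\,d\theta=\sum_{i\ge1}\int_0^1\big(u(\{g\ge i-\theta\})+\ell(\{h\ge i-\theta\})\big)\,d\theta=\hat u(g)+\hat\ell(h). \tag{6}
$$

Draw $\xi$ uniformly from $[0,1)$ and take the $q$ chains $\chi^{(\xi+j)/q}$, for $j=0,\dots,q-1$. Their average penalty has expectation (6). By Hermite's identity $\sum_{j=0}^{q-1}\lfloor z+j/q\rfloor=\lfloor qz\rfloor$, the average of their band indicators is
$$\varphi_\xi=\frac{\lfloor qg+\xi\rfloor-\lfloor qh+\xi\rfloor}{q}.$$
At every object, $\varphi_\xi$ is $g-h$ rounded up or down to a multiple of $1/q$, and its mean over $\xi$ is $g-h$. Each $\psi_x$ is affine between consecutive multiples of $1/q$. So the mean of $E[\psi(\varphi_\xi)]$ is $E[\psi(g-h)]$.

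Thus the expression in braces in (4), evaluated at these random chains, has mean equal to the right side of (5). For some $\xi$ it is at least $\mu$. □

*Proof of Theorem 1* (a) Apply Lemma 3 with $q=1$, $\eta=y$, $f_0\equiv t$, $u=\delta\sigma$ and $\ell=\delta'\sigma$. Then $K$ is the set of admissible classifiers with rate $t$. For these,
$$err(f)=t-p+2E[y(1-f)].$$
For a band $Z$ we have $E[\min(y,1_Z)-t1_Z]=ex_Z(y)-(t-p)P(Z)$. Substituting into (4) and using (2) gives (3).

(b) For $\mathcal C^*$, take $t=p$. For $\mathcal C$, observe that (3) is the height at $1/2$ of the lowest line of slope $2(t-p)$ lying above all points $(a(\chi),c(\chi))$. This height is at least $H(1/2)$, with equality if the line supports $H$ at $1/2$.

It remains to check that a supporting slope corresponds to some $t\in[0,1]$. By (2),
$$H(a)\le2\min\{(1-p)a,\ p(1-a)\}.$$
The empty chain and the chain $(D)$ then give $H(0)=H(1)=0$. So all slopes of $H$ lie in $[-2p,2(1-p)]$, as required.

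(c) In either set of classifiers, let $e(\delta)$ be the least error when $\delta'=\delta$. The admissible pairs $(f,\delta)$ form a convex set, so $e$ is convex. It is nonnegative and vanishes exactly for $\delta\ge disc(y)$. Hence it is strictly decreasing on $[0,disc(y)]$.

A DA-optimal $f$ clearly has $err(f)=e(disc(f))$. Conversely, this equality forces $disc(f)\le disc(y)$, because only $y$ has zero error. Strict monotonicity then rules out a dominating classifier. □

To recover (1), take $\omega(a)=a(1-a)$ and $\mathcal L=\{\emptyset,D_w,D\}$, where $D_w$ is the favored community. For $0\le\delta\le\Delta$, the graph of $H$ is a tent with apex at $a=d_w/d$ and height $2a(1-a)(\Delta-\delta)$. Its value at $1/2$ is $\min(a,1-a)(\Delta-\delta)$.

**Example 1** Take three income levels with ten equally weighted applicants each, of whom 1, 8 and 3 are admitted. Let $G_1$ consist of the upper two levels and $G_2$ of the top level. For $\omega(a)=a(1-a)$, both have scale $2/9$, and their discriminations are $0.45$ and $-0.15$. With $\delta'=\delta$, the least error in $\mathcal C^*$ is
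$$\tfrac49\big((0.45-\delta)^++(0.15-\delta)^+\big).$$
The trade-off is no longer linear. At $\delta=0$, the curve $H$ has vertices $(1/3,8/30)$ and $(2/3,6/30)$. So parity takes 8 changes if the number of admissions is kept, and 7 otherwise.

**Remark 1** Part (a) holds for any lattice of events in any probability space, with a supremum in (3). To see this, call the supremum $v$. The proof of the lower bound is unchanged. Any finitely many groups generate a finite lattice. Apply Theorem 1 to the non-null atoms generated by this lattice and $y$. We obtain a classifier with rate $t$ and error at most $v$ that satisfies the constraints of those groups. The classifiers form a weakly compact subset of $L^2$, and all these conditions are weakly closed. Hence one classifier satisfies them all. In particular, continuous sensitive attributes are covered.

### 4.2 How many groups matter?

The *height* of $\mathcal L$ is the largest number of objects in a strictly $\preceq$-increasing sequence. For the monotone groups of $k$ binary attributes it is at most $k+1$. Let
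$$\Lambda=\max_{G\in\mathcal L}\ 2\sigma(G)\max\{0,\ disc_G(y)-\delta,\ -disc_G(y)-\delta'\}.$$
By Theorem 1, this is the largest loss in $\mathcal C^*$ that one group imposes on its own.

**Theorem 2** *Let $\mathcal L$ have height $m$. For every rate $t$ and tolerances $\delta,\delta'\ge0$, there are at most $2m$ nested groups whose constraints alone force the error (3) at rate $t$. The least error in $\mathcal C^*$ lies between $\Lambda$ and $2m\Lambda$. For every $m\ge2$, it can equal $(m-1)\Lambda>0$.*

*Proof* Take a chain $(G_1,\dots,G_r)$ of nonempty groups attaining (3), and put $s=\sum_i1_{G_i}$. Let $a^*$ maximize $\omega$, and let $b$ be the number of indices with $P(G_i)\ge a^*$.

Consider the monotone integer functions that, at every object, lie between $b$ and $s$ and have the same parity as $s$. The function $s$ is one of them. Choose one, $s'$, that minimizes $\sum_x|s'(x)-b|$.

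The groups $G_i'=\{s'\ge i\}$, $1\le i\le r$, form a chain with the same band. We have $G_i'\supseteq G_i$ for $i\le b$ and $G_i'\subseteq G_i$ for $i>b$. Each probability thus moves away from $a^*$, and $\sigma(G_i')\le\sigma(G_i)$. So the new chain also attains (3).

Suppose $s'(x)=j\ge b+2$. Then some $x'\preceq x$ has $s'(x')=j-1$. Otherwise we could subtract 2 on the set $\{x'\preceq x:s'(x')=j\}$. This would preserve monotonicity and parity, contradicting the choice of $s'$. Repeating the argument gives a strictly decreasing sequence of $j-b$ objects. Hence $s'\le b+m$, and symmetrically $s'\ge b-m$.

Therefore $G_i'$ is nontrivial for at most $2m$ indices. The lower bound in Lemma 3 uses only the rate and the constraints of these groups, which proves the first claim. For $t=p$, each of them contributes at most $\Lambda$ to the cost, which gives the bound $2m\Lambda$. The bound $\Lambda$ is immediate.

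For the last claim, take $P$ uniform, $\delta=\delta'=0$, and one attribute with $m$ values occurring $1,2,\dots,2,1$ times. Let the label be constant on each value and alternate between consecutive values. Then $d=2(m-1)$ and $p=1/2$. Every nontrivial group has excess $\pm1/(2d)$, so $\Lambda=1/d$. An admissible classifier in $\mathcal C^*$ has mean $1/2$ on each value, so its error is $1/2=(m-1)\Lambda$. □

### 4.3 Families that are not lattices

Definitions 2–4 make sense for any family of groups. Let $V$ be a finite set of sensitive profiles, and let $\mathcal F$ be a family of subsets of $V$ containing $\emptyset$ and $V$. It induces a family of groups on every dataset with profiles in $V$.

**Theorem 3** *Fix $\omega$, and let $\delta=0$ and $\delta'>0$. The least error of an admissible classifier in $\mathcal C^*$ equals $\max_\chi c(\chi)$ on every labeled dataset with profiles in $V$ iff $\mathcal F$ is a lattice.*

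*Proof* Sufficiency is Theorem 1. Suppose that $\mathcal F$ is not a lattice. Choose a minimal $D\subseteq V$ such that $\mathcal F_D=\{G\cap D:G\in\mathcal F\}$ is not a lattice. Necessarily $|D|\ge3$. Use $D$ as the dataset, with uniform weights.

Some union or intersection $X$ of two members of $\mathcal F_D$ is missing from $\mathcal F_D$. For each $v\in D$, minimality gives $X\setminus\{v\}\in\mathcal F_{D\setminus\{v\}}$. Since $X\notin\mathcal F_D$, it follows that $X\triangle\{v\}\in\mathcal F_D$.

Let $f$ be admissible. Excess is additive and vanishes on $D$, so
$$
\sum_{v\in X}ex_{X\setminus\{v\}}(f)=(|X|-1)\,ex_X(f),\qquad
\sum_{v\in D\setminus X}ex_{X\cup\{v\}}(f)=(|D\setminus X|-1)\,ex_X(f).
$$
Both sums are nonpositive, and at least one of the two coefficients is positive. Hence $ex_X(f)\le0$.

Take $y=1_X$. For admissible $f\in\mathcal C^*$,
$$err(f)=2\big(ex_X(y)-ex_X(f)\big)\ge2\,ex_X(y).$$
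Every chain has a smaller cost than this, by (2). If its band $Z$ differs from $X$, then $ex_Z(y)<ex_X(y)$, since $y-p$ is positive on $X$ and negative elsewhere. If its band is $X$, it has a nontrivial group in an even position, because otherwise the band would belong to $\mathcal F_D$. Its penalty is then positive. □

### 4.4 Imperfect classifiers and rankers

Suppose that a ranker supplies the probability $\eta(x)$ that object $x$ has a positive label. The expected error of $f$ is then $E[\eta(1-f)+(1-\eta)f]$.

**Theorem 4** *Let $\mathcal L$ be a lattice, let $\delta,\delta'\ge0$, and let $\eta$ take values in $\{0,1/q,\dots,1\}$. The least expected error of an admissible classifier with rate $t$ is*
$$t-E\eta+2\max_{\chi_1,\dots,\chi_q}\Big\{E[\min(\eta,\varphi)-t\varphi]-\frac1q\sum_jpen(\chi_j)\Big\},$$
*where $\varphi=\frac1q\sum_j1_{Z(\chi_j)}$ and $pen$ is as in (2).*

*Proof* The expected error equals $t-E\eta+2E[\eta(1-f)]$. Apply Lemma 3 with $f_0\equiv t$, $u=\delta\sigma$ and $\ell=\delta'\sigma$. □

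One chain suffices if all we have is a pure classifier $C$ that is correct with probability $\alpha\ge1/2$ at every object. The expected error of $f$ is then $1-\alpha+(2\alpha-1)E|f-C|$. So the loss relative to $C$ is $2\alpha-1$ times the value given by Theorem 1 for $y=C$. This extends the factor in [9, Theorem 2] to all lattices.

### 4.5 Pure classifiers

From now on $P$ is uniform. Fix a number $N$ of positive predictions and put $t=N/d$. Let $n(G)$ be the number of positive labels in $G$. A pure classifier with rate $t$ is admissible iff its number of positives in each group $G$ lies between
$$lo(G)=\lceil t|G|-d\delta'\sigma(G)\rceil\quad\text{and}\quad hi(G)=\lfloor t|G|+d\delta\sigma(G)\rfloor .$$

**Theorem 5** *(a) Let $\mathcal L$ be totally ordered, as it is for one numerical attribute. If a pure admissible classifier with $N$ positives exists, the least number of errors of such a classifier is*
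$$N-n(D)+2\max_\chi\Big\{\sum_{i\text{ odd}}\big(n(G_i)-hi(G_i)\big)+\sum_{i\text{ even}}\big(lo(G_i)-n(G_i)\big)\Big\}.$$

*(b) For a lattice given by its preorder, deciding whether a pure admissible classifier with rate $1/4$ exists is NP-complete, for $\omega(a)=a(1-a)$, $\delta=0$ and $\delta'=1$.*

*Proof* (a) Let $f_0$ be a pure admissible classifier with $N$ positives. Put
$$u(G)=hi(G)/d-E[f_01_G],\qquad \ell(G)=E[f_01_G]-lo(G)/d.$$
These functions are compatible. Lemma 3, with $q=1$ and $\eta=y$, shows that the stated value is the minimum of $d\cdot err(f)$ subject to $0\le f\le1$ and $lo(G)\le\sum_{x\in G}f(x)\le hi(G)$.

When the objects are sorted, every group is an interval. Interval matrices are totally unimodular, so this polytope has integer vertices [15]. The error is affine in $f$, so a pure classifier attains the minimum.

(b) The lower constraints are vacuous. The upper ones say that at most a quarter of each group is positive. This can be checked by a maximum flow computation, as in the proof of Proposition 1 below. So the problem is in NP.

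We reduce from Exact Cover by 3-Sets, which is NP-complete [7]: given $3n$ elements and a list of triples, do $n$ of the triples cover all elements? By repeating triples, assume that there are $n+3z$ of them for an integer $z\ge1$.

The objects are the elements, the triples, and $z$ extra objects. Each triple lies below its three elements. Each extra object lies below all triples and elements. There are no other strict relations. Thus $d=4(n+z)$, and we need $n+z$ positives.

Suppose that a classifier as required exists. Each element forms a group on its own, so it is negative. The complement of an extra object is a group and has fewer than $n+z$ positives, so each extra object is positive. Hence exactly $n$ triples are positive. Together with their elements they form a group, which must have at least $4n$ members. These triples therefore cover all elements.

Conversely, given an exact cover, declare its triples and the extra objects positive. Partition $D$ into blocks of four: each chosen triple with its elements, and each extra object with three unchosen triples. A group that contains the positive object of a block contains the whole block. So at most a quarter of each group is positive. □

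## 5 Solutions: optimal massaging

The Massaging technique of [9] removes discrimination by changing a minimum number of labels. We now compute an optimal randomized relabeling for any lattice, with uniform $P$ and the original measure $\omega(a)=a(1-a)$. For perfectly known labels take $\eta=y$.

**Algorithm 1:** *Massaging by circulation*

**Input:** Preorder $\preceq$ on $D$; rational scores $\eta$, rate $t$ and tolerances $\delta,\delta'\ge0$
**Output:** Classifier $f$

1. Create nodes $x^+$ and $x^-$ for each object $x$.
2. Add an arc $x^-\to x^+$ with flow $e(x)\in[-t,1-t]$ and unit cost $1-2\eta(x)$.
3. For $x\ne z$, add arcs $x^+\to z^+$ and $x^-\to z^-$ with nonnegative flow and cost 0. Their capacities are infinite if $x\preceq z$. Otherwise they are $\delta/d$ and $\delta'/d$, respectively.
4. Compute a minimum-cost circulation and **return** $f=t+e$.

**Proposition 1** *Algorithm 1 returns, in polynomial time, an admissible classifier with rate $t$ and least expected error.*

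*Proof* Fix the values $e(x)$. They are the supplies at the nodes $x^+$. By Gale's theorem [6], supplies can be routed iff they sum to zero and the supply of every node set is at most the capacity leaving it. That capacity is finite only for groups. For a group $G$ the condition is
$$\sum_{x\in G}e(x)\le\delta|G|(d-|G|)/d,$$
which says $disc_G(f)\le\delta$. The nodes $x^-$ have supplies $-e(x)$ and similarly enforce $disc_G(f)\ge-\delta'$.

So the circulations yield exactly the admissible classifiers with rate $t$. The cost is $d$ times the expected error, up to an additive constant. The network has $2d$ nodes. □

By Theorem 5(b), we cannot expect to find exactly admissible pure labels efficiently in general. Systematic sampling [13] gives the following approximation.

**Proposition 2** *Suppose that $D$ can be partitioned into $b$ sets, each consisting of pairwise comparable objects. Let $f$ be a classifier with $\sum_xf(x)$ an integer. There is a pure classifier $C$ with the same rate and no larger expected error such that $|\sum_{x\in G}(C(x)-f(x))|<b$ for every group $G$.*

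*Proof* List the $b$ sets one after another, each in increasing order. Every group is then a union of at most $b$ intervals. Let $F_i$ be the sum of $f$ over the first $i$ objects. For $\theta$ uniform in $[0,1)$, put
$$C(x_i)=\lfloor F_i+\theta\rfloor-\lfloor F_{i-1}+\theta\rfloor .$$
The total is preserved, and the sum over any interval changes by less than 1. The mean of $C$ over $\theta$ is $f$, so some $\theta$ gives no larger error. □

For one numerical attribute, every threshold constraint is thus met to within less than one person.

## 6 Related work

In *the study of inherent trade-offs*, Zhao and Gordon [21] treat noiseless labels using total variation. Gaucher et al. [8] treat noisy binary labels. Xian et al. [16] express the least error for any number of disjoint groups and classes as a Wasserstein barycenter problem. For $\delta=\delta'=0$ our constraints reduce to equal rates on all profiles, a case these works cover. For positive tolerances, [16] bounds pairwise gaps between disjoint groups, whereas we constrain overlapping groups. Our results do not include their multi-class theorem.

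In *Bayes-optimal fair classification*, optimal rules are described by thresholds or weights [14, 19]. This approach extends to overlapping groups [17], multiple sensitive features [18] and multiple classes [20]. Kearns et al. [10] handle very large families of groups through a zero-sum game and learning oracles. These methods cover more settings than ours, but they leave the optimal value implicit. To our knowledge, the chain formula, the bound on the number of decisive groups, and the converse are new.

In *submodular optimization*, bounds in one direction alone define a base polyhedron. That case of Theorem 1(a), where a single group suffices, follows from classical theory [4]; see also the $\ell_1$-distance formulas in [5]. With bounds in both directions, the admissible set is an intersection of two base polytopes, and need not itself be one.

For example, take two binary attributes with equally likely profiles $11,10,01,00$, and let $\omega=1$, $t=1/2$ and $\delta=\delta'=1/16$. The excess vectors $(-\delta,2\delta,0,-\delta)$ and $(\delta,0,-2\delta,\delta)$ are admissible. However, the excesses of $10$ and $01$ can differ by at most $2\delta$. So no admissible classifier maximizes the excess of both nested sets $\{10\}$ and $\{11,10,00\}$, as the greedy algorithm would in a base polytope.

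Dual integrality for such intersections goes back to Edmonds [4], and rounding by a common random shift is a standard device [2]. The additional ingredient here is Lemma 2, which confines the dual solution to $[0,1]$ and so merges the two sets of multipliers into one alternating chain. Describing a set by the parity of nested monotone sets is familiar from the study of circuits with few negations [3].

In *the approximation of paths*, Łochowski [11] shows that the least total variation within a tube of constant width equals the truncated variation of the path. His formula motivated the alternating sums used here. For one numerical attribute and $\omega=1$, Theorem 1(a) is a version of it with fixed endpoints and bounded increments. The passage to arbitrary partial orders is what permits several attributes.

## 7 Discussion and conclusion

We have determined the exact loss of accuracy for two-class randomized classifiers under two-sided discrimination bounds on any lattice of groups. With perfectly known labels and a prescribed rate, the loss is determined by one alternating chain. The number of groups in that chain is controlled by the height of the order. Lattices are exactly the families for which this description holds for all datasets and nonnegative tolerances.

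The analysis assumes a known dataset or distribution and allows the sensitive attributes at prediction time. Without those attributes, our values are only lower bounds. We have not studied generalization from samples or problems with more than two classes. The best constant in Theorem 2, which lies between $m-1$ and $2m$, also remains to be found.

## References

1. Agarwal A, Beygelzimer A, Dudík M, Langford J, Wallach H (2018) A reductions approach to fair classification. In: Proceedings of ICML
2. Bertsimas D, Teo C, Vohra R (1999) On dependent randomized rounding algorithms. Oper Res Lett 24:105–114
3. Blais E, Canonne C, Oliveira I, Servedio R, Tan LY (2015) Learning circuits with few negations. In: Proceedings of APPROX/RANDOM
4. Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. In: Combinatorial structures and their applications. Gordon and Breach, pp 69–87
5. Frank A, Murota K (2018) Discrete decreasing minimization, part II: views from discrete convex analysis. arXiv:1808.08477
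6. Gale D (1957) A theorem on flows in networks. Pac J Math 7:1073–1082
7. Garey M, Johnson D (1979) Computers and intractability. Freeman
8. Gaucher S, Schreuder N, Chzhen E (2023) Fair learning with Wasserstein barycenters for non-decomposable performance measures. In: Proceedings of AISTATS
9. Kamiran F, Calders T (2012) Data preprocessing techniques for classification without discrimination. Knowl Inf Syst 33:1–33
10. Kearns M, Neel S, Roth A, Wu ZS (2018) Preventing fairness gerrymandering: auditing and learning for subgroup fairness. In: Proceedings of ICML
11. Łochowski R (2011) On pathwise uniform approximation of processes with càdlàg trajectories by processes with minimal total variation. arXiv:1106.3199
12. Lovász L (1983) Submodular functions and convexity. In: Mathematical programming: the state of the art. Springer, pp 235–257
13. Madow W (1949) On the theory of systematic sampling, II. Ann Math Stat 20:333–354
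14. Menon A, Williamson R (2018) The cost of fairness in binary classification. In: Proceedings of the conference on fairness, accountability and transparency
15. Schrijver A (1986) Theory of linear and integer programming. Wiley
16. Xian R, Yin L, Zhao H (2023) Fair and optimal classification via post-processing. In: Proceedings of ICML
17. Yang F, Cisse M, Koyejo S (2020) Fairness with overlapping groups. In: Proceedings of NeurIPS
18. Yang Y, Huang Y, Chang X (2026) Bayes-optimal fair classification with multiple sensitive features. In: Proceedings of AAAI
19. Zeng X, Cheng G, Dobriban E (2024) Bayes-optimal fair classification with linear disparity constraints via pre-, in-, and post-processing. arXiv:2402.02817
20. Zhang L, Li Y, Feng X, Zhang J, Yu F, Chen C (2026) Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656
21. Zhao H, Gordon G (2022) Inherent tradeoffs in learning fair representations. J Mach Learn Res 23
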